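# Inefficiency of Non-Gaussian Cluster-Robust Inference: with a Correction That Keeps the OLS Estimand

Claude

*Autonomous unpublished manuscript*

**Abstract.** When cluster sizes follow a power law with exponent between one and two, OLS can have a non-Gaussian limit, and conventional cluster-robust (CR) inference then fails. The available repairs either reweight the clusters, which can change the estimand, or bootstrap the non-Gaussian law. This paper shows that the non-Gaussian error can instead be removed. Any consistent estimate of the distribution of the OLS error yields an estimator that retains only the Gaussian component of that error, up to an arbitrarily small remainder. A tail-corrected CR (TCR) method achieves this throughout the domains of attraction of the stable laws with index in $(1,2]$, with no second-order condition. Its $t$-statistic is arbitrarily close to standard normal, and its bootstrap interval has exact asymptotic coverage. That interval is equivalent to the conventional one when the latter is valid, and is otherwise shorter than the OLS bootstrap interval by any prescribed factor. Matching lower bounds show that the order of this gain cannot be improved.

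## 1. Introduction

Sasaki and Wang (2022) show that a few large clusters can invalidate CR standard errors. They propose a weighted CR (WCR) method, which divides each cluster by its size, and they regard the resulting departure from OLS as the price of robustness. The price matters when effects vary with cluster size. OLS then estimates an effect for the average person, while WCR estimates one for the average cluster.

Chiang, Sasaki, and Wang (2025) keep OLS and estimate the non-Gaussian law of its $t$-statistic by resampling cluster scores. A researcher thus appears to face a choice between a Gaussian statistic for a different parameter and a non-Gaussian statistic for the desired one.

The choice can be avoided. The non-Gaussian part of the OLS error is the total score of the largest clusters minus its expectation. The total is visible in the residuals. The expectation is not, but it is determined by the distribution of the error. Whoever can estimate that distribution can therefore estimate the non-Gaussian error itself, and subtract it.

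I develop this observation in four theorems.

1. Every consistent estimate of the law of the OLS error can be converted, by one formula, into an estimator that removes the non-Gaussian component. No power law is assumed.
2. For scores attracted to a stable law with index $\alpha\in(1,2]$, an explicit TCR estimator with a tuning constant $k$ has a $t$-statistic whose limit is within $Ck^{-1/4}$ of the standard normal. The constant $C$ is absolute. The standard error has order $k^{1/2-1/\alpha}$ relative to the OLS error.
3. For every fixed $k$, a TCR interval has exact asymptotic coverage. If $\alpha<2$ and $k$ is large, it is arbitrarily shorter than the OLS bootstrap interval. The data even reveal, with probability near one, whether the latter interval has missed.
4. If large clusters may depart from regularity by an amount $\eta$, the best attainable error is of order $\eta^{2/\alpha-1}$ times that of OLS, and TCR attains it. No estimator gains a diverging factor at every law with $\eta=0$.

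## 2. Relation to the Literature

Gaussian CR theory with large clusters is developed by Djogbenou, MacKinnon, and Nielsen (2019) and Hansen and Lee (2019). Yomakou, Taamouti, and Tsyawo (2026) extend WCR weighting to Z-estimation, and preserve the estimand through a moment condition that holds in every cluster. Bugni, Canay, Shaikh, and Tabord-Meehan (2025) explain why the two weightings otherwise define different parameters.

The benchmark for this paper is Chiang, Sasaki, and Wang (2025). They assume attraction to a stable law with $\alpha\in(1,2]$, prove that the conventional statistic is asymptotically normal exactly when $\alpha=2$, and supply resampling critical values for the remaining cases. Their method builds on subsampling for means with infinite variance (Romano and Wolf, 1999), an approach recently extended by Blanchet, Glynn, and Yang (2026). I work with the same class of scores, adding a condition on the other coordinates of the score vector. Their results include uniformity over certain classes of laws, whereas my limits for TCR are taken at a fixed law.

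The idea of replacing extreme observations by an estimate of their expected contribution is due to earlier authors. Peng (2001, 2004) and Johansson (2003) use it to obtain asymptotically normal estimators of a heavy-tailed mean. They let the number of extremes diverge and impose second-order conditions on the tail. Ma and Wang (2020) develop a related correction for inverse probability weighting. Müller (2020) uses a fixed number of extremes to refine the $t$-test when the variance is finite, and I borrow the fixed-$k$ viewpoint from him and from Müller and Wang (2017). Theorems 2 and 3 need no second-order condition and treat finite and infinite variance by one formula. Theorem 4 shows that the faster rates in the earlier work cannot extend to the whole domain of attraction.

Mammen (1992) shows that the ordinary bootstrap of a linear statistic works only when a normal approximation does. Theorem 1 concerns arbitrary estimates of the sampling law, including those that succeed where normality fails. Its intuition comes from the series representation of LePage, Woodroofe, and Zinn (1981). Empirical characteristic functions have been used to estimate stable parameters by Press (1972), and to remove jumps from volatility estimates by Jacod and Todorov (2014). The last part of Theorem 3 is an extreme case of the relevant subsets studied by Buehler (1959) and Müller and Norets (2016).

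## 3. Review of the Cluster-Robust Inference

Cluster $g\in\{1,\dots,G\}$ has data $(X_g,Y_g)$ with $N_g$ rows. Clusters are i.i.d., and dependence within a cluster is unrestricted. Let
$$
\Xi_g=X_g'X_g,\qquad Q=\mathbb E[\Xi_g],\qquad \theta=Q^{-1}\mathbb E[X_g'Y_g].
$$
Thus $\theta$ is the population OLS coefficient. The conditional mean need not be linear, and effects may depend on $N_g$. The parameter of interest is $\delta=r'\theta$ for a fixed vector $r$.

Let $\hat\theta$ be the OLS estimator, $\hat\delta=r'\hat\theta$, and $\hat Q=G^{-1}\sum_g\Xi_g$. Define
$$
S_g=X_g'(Y_g-X_g\theta),\qquad W_g=r'Q^{-1}S_g,\qquad
\hat W_g=r'\hat Q^{-1}X_g'(Y_g-X_g\hat\theta).
$$
Then $\mathbb E[S_g]=0$ and $\sum_g\hat W_g=0$. The conventional CR standard error is
$$
\hat s=\frac1G\Big(\sum_g\hat W_g^2\Big)^{1/2}.
$$

Two bounded functions appear throughout:
$$
h(x)=\frac{x^2}{1+x^2},\qquad f_\kappa(x)=\frac{x-\kappa x^2}{1+x^2}.
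$$
Some statistics below are undefined on events of vanishing probability. They may be given any value there.

## 4. A Pitfall in Bootstrapping a Non-Gaussian Limit

In this section, the law of a cluster may change with $G$.

**Assumption 1.** There are constants $a_G>0$ such that the following hold.

1. $Q$ and $Q^{-1}$ are bounded, $\hat Q-Q\overset p\to0$, and $\sum_g\|\Xi_g\|^2=o_p(G^2)$.
2. $\|\sum_gS_g\|^2+\sum_g\|S_g\|^2=O_p(a_G^2)$.
3. $a_G^{-1}\sum_gW_g$ converges in distribution to a law $L$ without atoms.

Parts 1 and 2 give $G(\hat\delta-\delta)=\sum_gW_g+o_p(a_G)$. The limit in part 3 is necessarily infinitely divisible. It is therefore the law of $\sigma Z+J$, where $Z$ is standard normal and $J$ is an independent variable made of a drift and of jumps with Lévy measure $\nu$. Conventional CR inference is asymptotically exact when $J=0$.

Let $\hat L$ be any data-based estimate of the law of $G(\hat\delta-\delta)$. It may come from a bootstrap, from subsampling, or from a fitted model. Call it *consistent* if, after division of its argument by $a_G$, it converges weakly to $L$ in probability.

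Let $\hat\varphi$ be its characteristic function, and let $\hat c$ solve $\int h(x/\hat c)\,d\hat L(x)=1/2$. For a constant $k>0$, put $\bar t=k/\hat c$ and
$$
\bar\delta_k=\hat\delta+\frac1{G\bar t}\Big\{\sum_g\sin(\bar t\hat W_g)-\arg\hat\varphi(\bar t)\Big\}.
$$
Here $\arg\hat\varphi$ is the continuous branch that vanishes at zero.

**Theorem 1.** *Suppose that Assumption 1 holds and that $\hat L$ is consistent. For every $k>0$,*
$$
\frac G{a_G}\big(\hat\delta-\delta,\ \bar\delta_k-\delta\big)\overset d\to\big(\sigma Z+J,\ \sigma Z+J_k\big),
$$
*where $Z$ is independent of $(J,J_k)$, $\mathbb E[J_k]=0$, and $\mathbb E[J_k^2]\to0$ as $k\to\infty$.*

The proof is in Appendix A.2.

A consistent bootstrap therefore leaves two possibilities. If $J=0$, the conventional method was already valid. If $J\ne0$, the bootstrap describes an error component that its own output can eliminate. Under a stable limit with index below two, $\sigma=0$, so this component is the entire error.

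Theorem 1 requires an estimate of the unstudentized law. The methods designed for power laws estimate only the law of a self-normalized statistic. The next section covers their domain directly.

## 5. A Proposal: the Tail-Corrected CR Method

From now on, the law of a cluster is fixed.

**Assumption 2.** The following hold for some $\eta\in[0,1/4]$.

1. $\mathbb E\|\Xi_g\|<\infty$, $\mathbb E\|X_g'Y_g\|<\infty$, and $Q$ is nonsingular.
2. There are $\alpha\in(1,2]$, $\kappa\in\mathbb R$, and a positive function $\Lambda$, regularly varying at zero with index $\alpha$, such that
$$
\limsup_{u\downarrow0}\left|\frac{1-\mathbb E[e^{iuW_g}]}{\Lambda(u)}-(1-i\kappa)\right|\le\eta .
$$
3. For some constant $B$ and all large $x$, $\mathbb E[\min(\|S_g\|^2,x^2)]\le B\,\mathbb E[\min(W_g^2,x^2)]$.

With $\eta=0$, part 2 says exactly that $W_g$ is in the domain of attraction of a stable law with index $\alpha$ (Ibragimov and Linnik, 1971, Theorem 2.6.5). The number $\kappa$ measures the skewness of that law, and it is zero when $\alpha=2$. A positive $\eta$ permits tails that oscillate forever, so that OLS may have no limit law. Part 3 says that no coordinate of the score has heavier tails than $W_g$.

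Choose constants $a_m$ with $m\,\Gamma(1+\alpha)\Lambda(1/a_m)\to1$. They are regularly varying with index $1/\alpha$, and the OLS error has order $a_G/G$. The method does not use $\alpha$, $\kappa$, $\Lambda$, or $a_G$.

**Remark 1 (Power-law cluster sizes).** Suppose that part 1 holds and that $\mathbb P(N_g>x)$ is regularly varying with exponent $\beta\in(1,2)$. Suppose also that $\mathbb E[\|S_g\|^2\mid N_g]\le CN_g^2$, and that the law of $W_g/N_g$ given $N_g=n$ converges as $n\to\infty$ to that of a nonzero variable $V$. Then Assumption 2 holds with $\alpha=\beta$ and $\eta=0$.

To see this, note that
$$
\frac{\mathbb P(\pm W_g>x,\ N_g>\epsilon x)}{\mathbb P(N_g>x)}\to\int_\epsilon^\infty\mathbb P(\pm V>1/y)\,\beta y^{-\beta-1}dy .
$$
By Chebyshev's inequality and Karamata's theorem, smaller clusters add $O(\epsilon^{2-\beta})$ to this ratio. Hence $\mathbb P(\pm W_g>x)/\mathbb P(N_g>x)\to\mathbb E[V_\pm^\beta]$, which gives part 2. Part 3 follows from Jensen's inequality given $N_g$ and Karamata's theorem. The variable $V$ need not have mean zero.

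The TCR method uses a constant $k\ge1$ and integers $b\to\infty$ with $b/G\to0$, such as $b=\lceil\sqrt G\rceil$. For $\ell>0$, let $\hat t(\ell)$ solve the monotone equation
$$
\sum_gh(t\hat W_g)=\ell .
$$
Estimate the skewness by
$$
\hat\kappa=\frac bG\sum_gf_0\big(\hat t(G/b)\,\hat W_g\big).
$$
With $\hat t=\hat t(k)$, the TCR estimator and its standard error are
$$
\tilde\delta_k=\hat\delta+\frac1{G\hat t}\sum_gf_{\hat\kappa}(\hat t\hat W_g),
\qquad
\tilde s_k=\frac1{G\hat t}\Big(\sum_gf_{\hat\kappa}(\hat t\hat W_g)^2\Big)^{1/2}.
$$
The denominator of $f_{\hat\kappa}$ damps the largest scores. The term in $\hat\kappa$ restores their expected contribution, and this keeps the estimand at $\delta$.

**Theorem 2.** *There is an absolute constant $C$ such that, under Assumption 2 and for every $k\ge1$,*
$$
\limsup_{G\to\infty}\ \sup_z\left|\mathbb P\Big(\frac{\tilde\delta_k-\delta}{\tilde s_k}\le z\Big)-\Phi(z)\right|\le C\big(k^{-1/4}+\eta\sqrt k\big).
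$$
*If $\eta\sqrt k\le1$, then also*
$$
\limsup_{G\to\infty}\mathbb P\Big(\Big|\frac{\tilde s_k}{s_{k,G}}-1\Big|>Ck^{-1/4}\Big)\le Ck^{-1/4},
\qquad
s_{k,G}=\sqrt{\frac{\alpha(1+\kappa^2)}2}\;k^{\frac12-\frac1\alpha}\,\frac{a_G}G .
$$

The proof is in Appendix A.4.

When $\eta=0$, a single large $k$ thus makes the critical value 1.96 nearly correct for every index and every skewness. Increasing $k$ also reduces the standard error whenever $\alpha<2$.

The remaining approximation error can be eliminated at any fixed $k$. Draw $W_1^*,\dots,W_b^*$ with replacement from the $\hat W_g$, let $t^*$ solve $\sum_jh(t^*W_j^*)=k$, and compute
$$
T^*=\frac{\sum_jf_{\hat\kappa}(t^*W_j^*)}{\big(\sum_jf_{\hat\kappa}(t^*W_j^*)^2\big)^{1/2}} .
$$
Let $q_p$ be the $p$-quantile of $T^*$ given the data. For $\gamma\in(0,1)$, set
$$
\tilde I_k=\big[\tilde\delta_k-q_{1-\gamma/2}\,\tilde s_k,\ \ \tilde\delta_k-q_{\gamma/2}\,\tilde s_k\big].
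$$

For comparison, consider any OLS interval
$$
\hat I=[\hat\delta-\hat c_2\hat s,\ \hat\delta-\hat c_1\hat s],\qquad \hat c_j\overset p\to c_j,\quad -\infty<c_1<c_2<\infty .
$$
This form covers the conventional interval and those based on consistent subsampling or bootstrap critical values. Write $|I|$ for the length of an interval.

**Theorem 3.** *Suppose that Assumption 2 holds with $\eta=0$.*

*(a) For every $k\ge1$, $\mathbb P(\delta\in\tilde I_k)\to1-\gamma$.*

*(b) If $\alpha=2$, then $(\tilde\delta_k-\hat\delta)/\hat s\overset p\to0$, $\tilde s_k/\hat s\overset p\to1$, and $q_p\overset p\to\Phi^{-1}(p)$.*

*(c) If $\alpha<2$, then for every $\epsilon>0$,*
$$
\lim_{k\to\infty}\limsup_{G\to\infty}\mathbb P\big(|\tilde I_k|>\epsilon|\hat I|\big)=0
$$
*and*
$$
\lim_{k\to\infty}\limsup_{G\to\infty}\mathbb P\big(\mathbf 1\{\delta\in\hat I\}\ne\mathbf 1\{\tilde\delta_k\in\hat I\}\big)=0 .
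$$

The proof is in Appendix A.5.

**Remark 2 (Recognizable misses).** Suppose that $\alpha<2$ and that $\hat I$ has asymptotic coverage of 95%. A reader can check whether $\tilde\delta_k\in\hat I$ for a large $k$. The interval covers $\delta$ almost always in the samples where the answer is yes, and almost never in the others. The figure of 95% averages over two groups of samples that can be told apart.

**Remark 3 (Diverging $k$).** For each law with $\eta=0$, Theorem 2 and a diagonal argument give a slowly diverging sequence $k_G$ under which the TCR statistic converges to $\mathcal N(0,1)$. If $\alpha<2$, the error is then $o_p(a_G/G)$. This sequence depends on the law, and Theorem 4(c) shows that the dependence is unavoidable.

## 6. Example: How Much Precision Is Attainable?

Theorem 2 identifies the cost of a large $k$, namely the sensitivity $\eta\sqrt k$ to irregular tails. This section shows that no estimator trades precision against this sensitivity at a better order.

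Take the model with perfect within-cluster dependence in Appendix C of Sasaki and Wang (2022), and allow the cluster effect to depend on size. Specifically, let $X_{gi}=1$ and $Y_{gi}=R_g\in\{-1,1\}$, and put
$$
\mu(n)=\mathbb E[R_g\mid N_g=n],\qquad \delta=\frac{\mathbb E[N_g\mu(N_g)]}{\mathbb E[N_g]} .
$$
Fix the law of $N_g$, with a regularly varying tail of exponent $\beta\in(1,2)$. Choose $u_G$ with $G\,\mathbb P(N_g>u_G)\to1$, and put $r_G=u_G/G$. The OLS error has order $r_G$, even when $\mu\equiv0$.

**Theorem 4.** *There are positive constants $\eta_0,C_1,C_2,C_3$, depending only on the law of $N_g$, for which (a) and (b) hold whenever $0<\eta\le\eta_0$.*

*(a) With $k=C_3\eta^{-2}$, every $\mu$ with $\sup_n|\mu(n)|\le\eta$ satisfies*
$$
\limsup_{G\to\infty}\mathbb P\big(|\tilde\delta_k-\delta|>C_1\eta^{2/\beta-1}r_G\big)\le\tfrac1{10}.
$$

*(b) For every sequence of estimators $\check\delta$, some fixed $\mu$ with $\sup_n|\mu(n)|\le\eta$ satisfies*
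$$
\limsup_{G\to\infty}\mathbb P\big(|\check\delta-\delta|>C_2\eta^{2/\beta-1}r_G\big)\ge\tfrac14 .
$$

*(c) No sequence of estimators satisfies $\check\delta-\delta=o_p(r_G)$ for every $\mu$ with $\sup_n|\mu(n)|\le1/2$ and $\mu(n)\to0$. All these laws satisfy Assumption 2 with $\eta=0$.*

The proof is in Appendix A.6.

Theorems 2 and 4 together settle how far OLS can be improved across a stable domain of attraction with index below two. Every constant factor is attainable, and no diverging factor is.

## 7. Summary and Discussions

Non-Gaussian CR inference rests on enough knowledge of the large clusters to estimate the law of their contribution. The same knowledge suffices to estimate that contribution and remove it. The TCR method does so while keeping the OLS estimand, and it reduces to the conventional method when no correction is needed.

The results have limits. They require $\alpha>1$, which excludes Zipf's law. They are asymptotic, and I report no simulations. With about fifty clusters there is little room for $k$ to be large and also small relative to $G/b$. The gain $k^{1/2-1/\alpha}$ accrues slowly near $\alpha=2$: its exponent is $-1/3$ at $\alpha=1.2$, but about $-0.07$ at the value 1.76 that Sasaki and Wang fit to U.S. states. Finally, a researcher who accepts $\mathbb E[Y_g-X_g\theta\mid X_g]=0$ can use WCR, which then estimates $\theta$ at rate $\sqrt G$. TCR is intended for applications in which that restriction is doubtful.

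## Appendix A. Proofs

Write $x_g=W_g/a_G$ and $\hat x_g=\hat W_g/a_G$. The norm $\|\cdot\|_2$ is the Euclidean norm across clusters. Call a function $F:\mathbb R\to\mathbb C$ *admissible* if $F(0)=0$ and its first two derivatives are bounded and continuous. For such $F$, put $F^\circ(x)=F(x)-F'(0)x$, so that
$$
|(F^\circ)'(x)|\le C_F\min(1,|x|). \tag{1}
$$
Karamata's theorem and Potter's bounds are used as in Bingham, Goldie, and Teugels (1987, Sections 1.5–1.6).

### A.1 Two Auxiliary Lemmas

**Lemma 1.** *Under Assumptions 1.1 and 1.2,*
$$
\|\hat x-x\|_2=o_p(1),\qquad \frac G{a_G}(\hat\delta-\delta)=\sum_gx_g+o_p(1).
$$
*For admissible $F$, uniformly for $t$ in compact sets,*
$$
\sum_gF(t\hat x_g)=\sum_gF(tx_g)-tF'(0)\sum_gx_g+o_p(1).
$$

*Proof.* We have $G(\hat\theta-\theta)=\hat Q^{-1}\sum_gS_g=O_p(a_G)$, which gives the expansion of $\hat\delta$. Moreover,
$$
\hat W_g-W_g=r'(\hat Q^{-1}-Q^{-1})S_g-r'\hat Q^{-1}\Xi_g(\hat\theta-\theta).
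$$
Hence, with factors that do not depend on $g$,
$$
|\hat W_g-W_g|\le o_p(1)\|S_g\|+O_p(a_G/G)\|\Xi_g\|. \tag{2}
$$
Squaring and summing gives $\|\hat x-x\|_2=o_p(1)$. By (1) and the Cauchy–Schwarz inequality,
$$
\sum_g|F^\circ(t\hat x_g)-F^\circ(tx_g)|\le C_Ft^2\|\hat x-x\|_2\big(\|x\|_2+\|\hat x-x\|_2\big)=o_p(1).
$$
The linear parts give the stated correction because $\sum_g\hat x_g=0$. ∎

**Lemma 2.** *Let $x_{n1},\dots,x_{nn}$ be i.i.d. for each $n$, with $n(1-\mathbb E[e^{itx_{n1}}])\to\psi(t)$ for all $t$. Suppose that $e^{-\psi}$ is the characteristic function of an infinitely divisible variable $D=\sigma Z+J$, whose jumps $\xi=\{\xi_j\}$ form a Poisson process with intensity $\nu$. Then, jointly for finitely many admissible $F$ and in the topology of locally uniform convergence,*
$$
\sum_jF(tx_{nj})\overset d\to\mathcal L_F(t):=tF'(0)D+\tfrac12t^2F''(0)\sigma^2+\sum_jF^\circ(t\xi_j).
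$$
*This convergence is joint with that of $(\sum_jx_{nj},\sum_jx_{nj}^2)$ to $(D,\sigma^2+\sum_j\xi_j^2)$.*

*Proof.* The row sums converge in distribution to $D$. It is classical that the sum, the sum of squares, and the point process of the summands on $\mathbb R\setminus\{0\}$ then converge jointly to $(D,\sigma^2+\sum_j\xi_j^2,\xi)$ (Kallenberg, 2005, Theorems 3.8 and 3.13).

Subtract from $F$ its Taylor polynomial of degree two. The remainder is continuous and is $o(x^2)$ at zero. Summands near zero therefore contribute an arbitrarily small multiple of the tight variable $\sum_jx_{nj}^2$, and the others converge with the point process. This proves convergence of finite-dimensional distributions.

By (1), the derivative in $t$ is bounded by $C_F(|\sum_jx_{nj}|+|t|\sum_jx_{nj}^2)$. This proves tightness. ∎

### A.2 Proof of Theorem 1

Write the characteristic function of $L$ as $e^{-\psi}$. Assumption 1.3 implies $G(1-\mathbb E[e^{itx_g}])\to\psi(t)$ (Feller, 1971, Section XVII.1), so Lemma 2 applies.

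Since $L$ has no atom at zero, the equation $\int h(x/c)\,dL(x)=1/2$ has a unique solution $c>0$. Consistency of $\hat L$ gives $\hat c/a_G\overset p\to c$, and hence $\bar ta_G\overset p\to t_k:=k/c$. It also gives $\hat\varphi(t/a_G)\to e^{-\psi(t)}$ locally uniformly in probability. The limit has no zeros, so $\arg\hat\varphi(\bar t)\overset p\to-\operatorname{Im}\psi(t_k)$.

Lemmas 1 and 2 with $F=\sin$ now give
$$
\frac G{a_G}\big(\hat\delta-\delta,\ \bar\delta_k-\delta\big)\overset d\to\Big(D,\ \frac{\mathcal L_{\sin}(t_k)+\operatorname{Im}\psi(t_k)}{t_k}\Big).
$$
For some constant $d$, the Lévy–Itô and Lévy–Khinchine formulas read
$$
D=\sigma Z+d+\int_{|x|\le1}x\,d(\xi-\nu)+\int_{|x|>1}x\,d\xi,
$$
$$
-\operatorname{Im}\psi(t)=td+\int\big(\sin tx-tx\mathbf 1\{|x|\le1\}\big)\,d\nu .
$$
Substitution shows that the second coordinate of the limit equals $\sigma Z+J_k$, where
$$
J_k=t_k^{-1}\int\sin(t_kx)\,d(\xi-\nu).
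$$
This variable is independent of $Z$ and has mean zero. Its variance is at most $\int\min(x^2,t_k^{-2})\,d\nu$, which tends to zero by dominated convergence. ∎

### A.3 Consequences of Assumption 2

Define
$$
w(x)=1-\frac1{1-ix}=h(x)-if_0(x).
$$

**Lemma 3.** *Suppose that Assumption 2 holds.*

*(a) As $m\to\infty$, uniformly for $t$ in compact subsets of $(0,\infty)$,*
$$
\big|m\,\mathbb E[w(tW_g/a_m)]-t^\alpha(1-i\kappa)\big|\le\eta t^\alpha+o(1),
$$
$$
\big|m\,\mathbb E[w(tW_g/a_m)^2]-(1-\alpha)t^\alpha(1-i\kappa)\big|\le5\eta t^\alpha+o(1).
$$

*(b) Assumptions 1.1 and 1.2 hold.*

*(c) For bounded admissible $F$, uniformly for $t$ in compact sets,*
$$
\frac bG\sum_gF(t\hat W_g/a_b)=b\,\mathbb E[F(tW_g/a_b)]+o_p(1).
$$

*(d) $|\hat\kappa-\kappa|\le2\eta\sqrt{1+\kappa^2}+o_p(1)$.*

*Proof.* (a) The identities
$$
w(x)=\int_0^\infty e^{-v}(1-e^{ivx})\,dv,\qquad
w(x)^2=\int_0^\infty(2-v)e^{-v}(1-e^{ivx})\,dv
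$$
follow by direct integration. Put $x=uW_g$, take expectations, divide by $\Lambda(u)$, and let $u\downarrow0$.

Fix a small $u_0$. Where $uv\le u_0$, Potter's bounds dominate the ratio $|1-\mathbb E[e^{iuvW_g}]|/\Lambda(u)$ by a multiple of $\max(v,v^3)$. The region $uv>u_0$ contributes an exponentially small amount. For each $v$, the ratio $(1-\mathbb E[e^{iuvW_g}])/\Lambda(u)$ is asymptotically within $\eta v^\alpha$ of $v^\alpha(1-i\kappa)$.

The integrals of $v^\alpha$ against $e^{-v}$ and $(2-v)e^{-v}$ are $\Gamma(1+\alpha)$ and $(1-\alpha)\Gamma(1+\alpha)$. Its integral against $|2-v|e^{-v}$ is at most $5\Gamma(1+\alpha)$. Taking $u=t/a_m$ proves (a).

(b) Put $y_g=\|S_g\|/a_m$. For $y\ge0$,
$$
\min(y,y^2)\le2\sum_{j\ge0}2^j\min(1,4^{-j}y^2).
$$
Fix $\alpha'\in(1,\alpha)$. By Assumption 2.3, the real part of (a), and Potter's bounds,
$$
\mathbb E[\min(1,4^{-j}y_g^2)]\le C\Lambda(2^{-j}/a_m)\le C2^{-j\alpha'}/m
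$$
for all $j$ and all large $m$. Consequently,
$$
m\,\mathbb E[\min(y_g,y_g^2)]=O(1). \tag{3}
$$

Take $m=G$. Then $\sum_g\min(y_g,y_g^2)=O_p(1)$, which implies $\sum_gy_g^2=O_p(1)$. Splitting $S_g$ according to whether $y_g\le1$, and centering each part, gives
$$
\mathbb E\Big\|\sum_gS_g/a_G\Big\|\le\big(G\,\mathbb E[y_g^2;y_g\le1]\big)^{1/2}+2G\,\mathbb E[y_g;y_g>1]=O(1).
$$
Integrability of $\Xi_g$ gives $\hat Q\overset p\to Q$ and $\max_g\|\Xi_g\|=o_p(G)$. Hence $\sum_g\|\Xi_g\|^2=o_p(G^2)$.

(c) Take $m=b$ and put $z_g=\|\Xi_g\|/b$. Since $a_m$ is regularly varying with index $1/\alpha<1$,
$$
\frac{b\,a_G}{G\,a_b}\to0. \tag{4}
$$
By (2) and (4), $|\hat W_g-W_g|/a_b\le o_p(1)(y_g+z_g)$. Thus (1) gives
$$
\frac bG\sum_g\big|F^\circ(t\hat W_g/a_b)-F^\circ(tW_g/a_b)\big|
\le o_p(1)\,\frac bG\sum_g\big\{\min(y_g,y_g^2)+z_g\big\}.
$$
The right side is $o_p(1)$ by (3) and integrability of $\Xi_g$. The linear parts differ by $tF'(0)\,b\sum_gW_g/(Ga_b)$, which is $o_p(1)$ by (b) and (4).

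It remains to consider $(b/G)\sum_gF(tW_g/a_b)$. By (3) and boundedness of $F$, its variance is $O(b/G)$ for each $t$. By (1), (3), and (4), its derivative in $t$ is $O_p(1)$ uniformly on compact sets. The derivative of its expectation is likewise bounded, because $\mathbb E[W_g]=0$. Convergence is therefore locally uniform.

(d) Apply (a) and (c) with $F=w$. Uniformly for $t\in[1/2,2]$,
$$
\frac bG\sum_gw(t\hat W_g/a_b)=t^\alpha(1-i\kappa+e_t)+o_p(1),\qquad|e_t|\le\eta\le1/4 .
$$
With probability approaching one, the real part is below one at $t=1/2$ and above one at $t=2$. Hence $a_b\hat t(G/b)\in[1/2,2]$. At that point, $\hat\kappa$ equals minus the imaginary part divided by the real part. Therefore
$$
|\hat\kappa-\kappa|\le\frac{|\operatorname{Im}e_t|+|\kappa||\operatorname{Re}e_t|}{1-\eta}+o_p(1)\le2\eta\sqrt{1+\kappa^2}+o_p(1).\qquad∎
$$

### A.4 Proof of Theorem 2

In this proof, $C$ and the constants in $O(\cdot)$ are absolute. We may assume that $k$ exceeds an absolute constant and that $\eta\le k^{-1/2}$, since the claims are otherwise trivial. We hold $k$ fixed and take $G$ large.

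Let $K=\sqrt{1+\kappa^2}$ and $\vartheta=\arctan\kappa$, and put
$$
f=f_\kappa/K=-\operatorname{Im}(e^{i\vartheta}w).
$$
Because $|w|^2=h$ and $|w'(x)|=1/(1+x^2)$,
$$
f^2\le h\le1,\qquad |f'|\le1,\qquad (xf'(x))^2\le h(x). \tag{5}
$$
Also $e^{i\vartheta}(1-i\kappa)=K$, $K\cos\vartheta=1$, and $f^2=\{h-\operatorname{Re}(e^{2i\vartheta}w^2)\}/2$. Lemma 3(a) therefore gives, up to locally uniform $o(1)$ terms,
$$
\begin{aligned}
|G\,\mathbb E[h(tx_g)]-t^\alpha|&\le\eta t^\alpha,\\
|G\,\mathbb E[f(tx_g)]|&\le\eta t^\alpha,\\
|G\,\mathbb E[f(tx_g)^2]-\alpha t^\alpha/2|&\le3\eta t^\alpha .
\end{aligned}\tag{6}
$$
The second line is the reason the correction preserves the estimand: the damped score is centered at every scale $t$, up to $\eta$.

*Step 1: the random scale.* Put $t_0=k^{1/\alpha}$, $\rho=k^{-3/8}$, and $t_\pm=t_0e^{\pm\rho}$. Let $H(t)=\sum_gh(tx_g)$ and $\hat\tau=a_G\hat t$. By (6),
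$$
\mathbb E[H(t_-)]\le k(1-\rho/2),\qquad k(1+\rho/2)\le\mathbb E[H(t_+)]\le2k .
$$
Since $h\le1$, both variances are at most $2k$. By Chebyshev's inequality, outside an event of probability $C/(k\rho^2)=Ck^{-1/4}$,
$$
H(t_-)\le k(1-\rho/4),\qquad k(1+\rho/4)\le H(t_+)\le4k .
$$
Lemma 1 with $F=h$ then gives $\hat\tau\in[t_-,t_+]$, outside a further event of vanishing probability.

*Step 2: the numerator.* Put $M(t)=\sum_gf(tx_g)$, $\bar M=M-\mathbb E[M]$, and $\epsilon=(\hat\kappa-\kappa)/K$. Lemma 1 and the identity $\sum_gh(\hat\tau\hat x_g)=k$ give
$$
\frac{G\hat\tau}{Ka_G}(\tilde\delta_k-\delta)=M(\hat\tau)-\epsilon k+o_p(1). \tag{7}
$$
By (5), $\mathbb E[(t\bar M'(t))^2]\le\mathbb E[H(t)]\le2k$ on $[t_-,t_+]$. Integrating with respect to $\log t$ yields
$$
\mathbb E\Big[\sup_{t_-\le t\le t_+}|\bar M(t)-\bar M(t_0)|^2\Big]\le8\rho^2k .
$$
This supremum therefore exceeds $k^{1/4}$ with probability at most $8k^{-1/4}$. By (6), $|\mathbb E[M(t)]|\le2\eta k+o(1)$ on the same interval. Lemma 3(d) gives $|\epsilon|\le2\eta+o_p(1)$. Outside an event of probability $Ck^{-1/4}+o(1)$, the right side of (7) thus equals
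$$
\bar M(t_0)+O(k^{1/4}+\eta k). \tag{8}
$$

*Step 3: the denominator.* We have
$$
\frac{G\hat\tau}{Ka_G}\tilde s_k=\|f(\hat\tau\hat x)-\epsilon h(\hat\tau\hat x)\|_2 .
$$
On the event in Step 1, (5) and Lemma 1 give
$$
\|h(\hat\tau\hat x)\|_2\le\sqrt k,\qquad
\|f(\hat\tau\hat x)-f(\hat\tau x)\|_2=o_p(1),
$$
$$
\|f(\hat\tau x)-f(t_0x)\|_2\le\rho\sqrt{H(t_+)}\le2\rho\sqrt k .
$$
Let $v=G\,\mathbb E[f(t_0x_g)^2]$. By (6), $v=(\alpha k/2)(1+O(k^{-1/2}))$. The variable $\|f(t_0x)\|_2^2$ has mean $v$ and variance at most $2k$. It is therefore within $k^{3/4}$ of $v$, except with probability $2k^{-1/2}$.

Outside an event of probability $Ck^{-1/4}+o(1)$, these bounds give
$$
\frac{G\hat\tau}{Ka_G}\tilde s_k=\sqrt v\,\big(1+O(k^{-1/4})\big). \tag{9}
$$
Since $\hat\tau=k^{1/\alpha}(1+O(\rho))$, this proves the second assertion.

*Step 4: conclusion.* The variable $\bar M(t_0)$ is a sum of i.i.d. centered terms bounded by two, and its variance is $v+o(1)$. By the Berry–Esseen theorem, the distribution function of $\bar M(t_0)/\sqrt v$ is uniformly within $C/\sqrt k+o(1)$ of $\Phi$.

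By (8) and (9), the $t$-statistic differs from this variable by a shift of size $O(k^{-1/4}+\eta\sqrt k)$ and a factor $1+O(k^{-1/4})$, outside the exceptional events. The first assertion follows because $\Phi'(z)$ and $z\Phi'(z)$ are bounded. ∎

### A.5 Proof of Theorem 3

Now $\eta=0$, so $\hat\kappa\overset p\to\kappa$. The array $x_g$ satisfies the hypothesis of Lemma 2 with
$$
\psi(t)=\frac{t^\alpha(1-i\kappa)}{\Gamma(1+\alpha)},\qquad t\ge0 .
$$
If $\alpha=2$, then $\sigma=1$ and $J=0$. If $\alpha<2$, then $\sigma=0$, and $\nu$ is absolutely continuous with infinite mass.

*Step 1: the two limits agree.* Put $\mathcal H=\mathcal L_h$, $\mathcal M=\mathcal L_{f_\kappa}$, and $\mathcal V=\mathcal L_{f_\kappa^2}$. Almost surely, $\mathcal H$ increases continuously and strictly from zero to infinity, and $\mathcal V(t)>0$ for all $t>0$. Define $\tau$ by $\mathcal H(\tau)=k$.

Both $f_{\hat\kappa}$ and $f_{\hat\kappa}^2$ are linear combinations of fixed admissible functions, with coefficients that converge in probability. Lemmas 1 and 2 and the continuous mapping theorem therefore give
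$$
\frac G{a_G}\big(\hat\delta-\delta,\ \hat s,\ \tilde\delta_k-\delta,\ \tilde s_k\big)
\overset d\to
\Big(D,\ \big(\sigma^2+\textstyle\sum_j\xi_j^2\big)^{1/2},\ \dfrac{\mathcal M(\tau)}\tau,\ \dfrac{\sqrt{\mathcal V(\tau)}}\tau\Big). \tag{10}
$$
In particular, the TCR statistic converges to $T_k=\mathcal M(\tau)/\sqrt{\mathcal V(\tau)}$.

Apply Lemma 3(c) with $F(x)=1-e^{ix}$. With $\mathbb E^*$ denoting expectation given the data,
$$
b\big(1-\mathbb E^*[e^{itW_1^*/a_b}]\big)\to\psi(t)
$$
locally uniformly in probability. Every subsequence has a further subsequence along which this convergence and $\hat\kappa\to\kappa$ hold almost surely. Lemma 2 applies conditionally along it. Hence the conditional law of $T^*$ converges weakly in probability to that of $T_k$.

*Step 2: the limit has no atoms.* If $\alpha=2$, then $\mathcal H(t)=\mathcal V(t)=t^2$ and $\mathcal M(t)=tZ$. Thus $T_k=Z$.

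Let $\alpha<2$. Then $T_k$ is a function $T(\xi)$ of the Poisson process. Adding a point $x$ to $\xi$ changes this function to
$$
T(\xi+x)=\frac{\mathcal M(\tau_x)+f_\kappa(\tau_xx)}{\sqrt{\mathcal V(\tau_x)+f_\kappa(\tau_xx)^2}},
\qquad\text{where }\ \mathcal H(\tau_x)+h(\tau_xx)=k .
$$
The series defining $\mathcal H$, $\mathcal M$, and $\mathcal V$ converge locally uniformly in the sector $|\arg t|<\pi/4$. Indeed, $|1+t^2x^2|\ge1$ there, and $\sum_j\xi_j^2<\infty$. The three functions are therefore analytic. Since $\mathcal H'>0$ on $(0,\infty)$, the implicit function theorem shows that $\tau_x$ and $T(\xi+x)$ are real analytic in $x\in\mathbb R$.

The function $\tau_x$ is even, so its derivative at zero vanishes. The derivative of $T(\xi+x)$ at zero is consequently $\tau/\sqrt{\mathcal V(\tau)}>0$. This analytic function is thus nonconstant, and each of its level sets is countable.

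The Mecke formula (Last and Penrose, 2018, Theorem 4.1) now gives, for every $z$ and every $\epsilon>0$,
$$
\mathbb E\big[\mathbf 1\{T(\xi)=z\}\,\#\{j:|\xi_j|>\epsilon\}\big]
=\mathbb E\int_{|x|>\epsilon}\mathbf 1\{T(\xi+x)=z\}\,d\nu(x)=0 .
$$
Letting $\epsilon\downarrow0$ yields $\mathbb P(T_k=z)=0$. The same argument applies to the conventional limit $D/(\sum_j\xi_j^2)^{1/2}$, which also has no atoms.

*Step 3: the three claims.* Let $F_k$ be the distribution function of $T_k$. It is continuous, so Step 1 and Pólya's theorem show that the conditional distribution function of $T^*$ converges to it uniformly in probability. Hence $F_k(q_p)\overset p\to p$. The value of $F_k$ at the TCR statistic is asymptotically uniform on $[0,1]$, which proves (a).

If $\alpha=2$, the right side of (10) is $(Z,1,Z,1)$. Together with $T_k=Z$, this proves (b).

Let $\alpha<2$. By (10), $G\hat s/a_G$ has an almost surely positive limit. Theorem 2 and $k^{1/2-1/\alpha}\to0$ then show that $\tilde s_k/\hat s$ and $(\tilde\delta_k-\delta)/\hat s$ tend to zero in probability when $G\to\infty$ and then $k\to\infty$.

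Theorem 2 also gives $\sup_z|F_k(z)-\Phi(z)|\le Ck^{-1/4}$. Thus, for all large $k$, the quantiles $q_{\gamma/2}$ and $q_{1-\gamma/2}$ lie in one fixed bounded interval with probability approaching one. This proves the claim about lengths.

Finally, the two indicators in (c) can differ only if $(\hat\delta-\delta)/\hat s$ lies within $|\tilde\delta_k-\delta|/\hat s$ of $\hat c_1$ or $\hat c_2$. The probability of this event vanishes in the iterated limit, because the conventional statistic has a limit without atoms. ∎

### A.6 Proof of Theorem 4

*Verification of Assumption 2.* Suppose that $\sup_n|\mu(n)|\le1/2$, so that $|\delta|\le1/2$. Parts 1 and 3 are immediate. Write $W_g=N_g(R_g-\delta)/\mathbb E[N_g]$ and $v_\pm=u(\pm1-\delta)/\mathbb E[N_g]$. With $\chi(x)=1-e^{ix}+ix$, the identity $\mathbb E[W_g]=0$ gives
$$
1-\mathbb E[e^{iuW_g}]
=\frac12\sum_\pm\mathbb E[\chi(v_\pm N_g)]+\frac12\sum_\pm\pm\,\mathbb E[\mu(N_g)\chi(v_\pm N_g)] .
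$$
As $v\to0$, the standard expansion for a regularly varying tail is
$$
\mathbb E[\chi(vN_g)]\sim\Gamma(1-\beta)\cos(\pi\beta/2)\,\big\{1-i\operatorname{sgn}(v)\tan(\pi\beta/2)\big\}\,\mathbb P(N_g>1/|v|).
$$
The first sum is therefore asymptotic to $\Lambda(u)(1-i\kappa)$, where $|\kappa|\le|\tan(\pi\beta/2)|$. The ratio $\Lambda(u)/\mathbb P(N_g>1/u)$ has a limit that is bounded above and away from zero, uniformly in $\mu$.

Since $|\chi(x)|\le2\min(|x|,x^2)$, Karamata's theorem bounds the second sum by $\{A\limsup_n|\mu(n)|+o(1)\}\Lambda(u)$, with $A$ depending only on the law of $N_g$. Assumption 2 thus holds with $\alpha=\beta$ and tolerance $A\limsup_n|\mu(n)|$, provided that this tolerance is at most $1/4$. Moreover, $a_G/u_G$ has a limit that is bounded uniformly in $\mu$.

*Part (a).* Choose $C_3$ and then $\eta_0$ small enough that $k=C_3\eta^{-2}$ makes both bounds in Theorem 2 smaller than $1/100$ for all $\eta\le\eta_0$. With limiting probability at least $9/10$, we then have $|\tilde\delta_k-\delta|\le3\tilde s_k\le6s_{k,G}$. Finally, $s_{k,G}$ is eventually at most a constant times $\eta^{2/\beta-1}r_G$.

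*Preliminaries for (b) and (c).* I combine a two-point bound with a category argument of the kind used by Dembo and Peres (1994). Write $\mathbb P_\mu$ for the law of the sample and $\delta(\mu)$ for the parameter.

For fixed $G$, both $\delta(\mu)$ and $\mathbb P_\mu$ are continuous under pointwise convergence of $\mu$, the latter in total variation. By Fatou's lemma, $\mathbb P_\mu(|\check\delta-\delta(\mu)|>x)$ is lower semicontinuous in $\mu$. For each $\lambda>0$, the sets
$$
\mathcal F_j(\lambda)=\big\{\mu:\ \mathbb P_\mu(|\check\delta-\delta(\mu)|>\lambda r_G)\le1/4\ \text{ for all }G\ge j\big\}
$$
are therefore closed.

If $\mu_0$ vanishes on a set $E$ of sizes and $\mu_1=\mu_0+\eta\mathbf 1_E$, direct calculation gives
$$
\mathbb E_{\mu_0}\Big[\Big(\frac{d\mathbb P_{\mu_1}}{d\mathbb P_{\mu_0}}\Big)^2\Big]=\big(1+\eta^2\,\mathbb P(N_g\in E)\big)^G,
\qquad
\delta(\mu_1)-\delta(\mu_0)=\eta\,\frac{\mathbb E[N_g;N_g\in E]}{\mathbb E[N_g]} . \tag{11}
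$$
With $A_0=\beta/\{(\beta-1)\mathbb E[N_g]\}$, Karamata's theorem gives
$$
\frac{\mathbb E[N_g;N_g>\epsilon u_G]}{\mathbb E[N_g]}\sim A_0\epsilon^{1-\beta}r_G. \tag{12}
$$

*Part (b).* Put $C_2=2^{1/\beta-1}A_0/3$ and $\lambda=C_2\eta^{2/\beta-1}$. If the claim fails, the sets $\mathcal F_j(\lambda)$ cover the compact product space $[-\eta,\eta]^{\mathbb N}$. By Baire's theorem, one of them contains every sequence in this space that agrees with some $\mu_0$ up to some index $n_0$. We may take $\mu_0(n)=0$ for $n>n_0$.

Let $E=(\epsilon u_G,\infty)$, where $\epsilon^\beta=2\eta^2$. For large $G$, both $\mu_0$ and $\mu_1$ belong to this $\mathcal F_j(\lambda)$. By (11) and (12), their parameters differ by $(3+o(1))\lambda r_G$. The event $|\check\delta-\delta(\mu_0)|\le\lambda r_G$ thus has probability at least $3/4$ under $\mu_0$ and at most $1/4$ under $\mu_1$.

However, (11) bounds the total variation distance between the two laws by $\tfrac12(e^{1/2}-1)^{1/2}+o(1)$, which is less than $1/2$. This is a contradiction.

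*Part (c).* The stated class of sequences is complete in the supremum norm. If an estimator were $o_p(r_G)$-accurate throughout this class, the sets $\mathcal F_j(1)$ would cover it. By Baire's theorem, one of them contains a relative ball around a finitely supported $\mu_0$.

Take $\eta\in(0,1/2)$ smaller than the radius of this ball, and let $E=(\epsilon u_G,u_G]$. Choose $\epsilon$ so that $A_0\eta(\epsilon^{1-\beta}-1)>3$. For large $G$, the sequence $\mu_1$ lies in the ball, and (12) gives $\delta(\mu_1)-\delta(\mu_0)>3r_G$.

By hypothesis, the event $|\check\delta-\delta(\mu_0)|>r_G$ has vanishing probability under $\mu_0$. The second moment in (11) is bounded, so the Cauchy–Schwarz inequality shows that its probability also vanishes under $\mu_1$. But $\mu_1\in\mathcal F_j(1)$ forces that probability to be at least $3/4$. This contradiction completes the proof. ∎
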